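# Limits of branch-and-cut for wildlife corridors, even with an exact formulation of connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conrad, Gomes, van Hoeve, Sabharwal and Suter design wildlife corridors with a mixed integer program that consists of connectivity constraints and one budget constraint. We prove unconditional worst-case lower bounds for this approach that no tightening of the connectivity constraints can remove. The solver is given the exact convex hull of all corridors, the exact hull of the budget constraint, and all sufficiently sparse valid inequalities. It may use arbitrary split disjunctions and split cuts in the parcel variables and in spanning tree variables. On every rectangular lattice with $n$ parcels whose sides exceed a constant, proving optimality can require $2^{\Omega(n)}$ steps, with two reserves and integer costs and utilities of at most 4. This includes strips of constant width, which dynamic programming solves in polynomial time. If the number of reserves is unrestricted, bringing the upper bound below $\alpha$ times the optimum on an $m\times m$ lattice can require $2^{\Omega(m/\alpha^2)}$ steps, for integers $2\le\alpha\le\delta\sqrt m$ and a constant $\delta>0$.

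*Keywords:* Wildlife corridors; Connected subgraph problem; Mixed integer programming; Branch-and-cut; Lower bounds

## 1. Introduction and overview

A planner who links wildlife reserves must choose a connected set of parcels with limited funds. Conrad et al. [5] formalize this task as the connected subgraph problem and solve it in two phases. The first finds a minimum cost corridor and discards parcels that are out of reach. The second solves a flow-based mixed integer program (MIP), either in full or with the minimum cost corridor frozen. They call the result of the latter option the extended-mincost solution.

An attraction of the method is that it certifies the quality of its answer, but this can be slow. In one of their runs the reported optimality gap was still 57% after 30 days. Dilkina and Gomes [9] showed with a tighter formulation that the same solution was within 1% of the optimum. Later studies have developed further formulations and valid inequalities for connectivity (e.g. [1,3,16]).

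In this article we ask how far such improvements can go. Their limit is the convex hull of all corridors, so we give the solver this hull for free. Without a budget, every instance would then be solved by one linear program. We show that the single budget constraint brings back exponential search. With two reserves and weights of at most 4, proving optimality can take $2^{\Omega(n)}$ steps, which matches exhaustive search up to the constant in the exponent. With many reserves, even an arbitrarily large constant gap can persist for $2^{\Omega(\sqrt n)}$ steps.

These are worst-case statements about square lattices. They cover branching and split cuts in the parcel variables and in the arc variables of a spanning tree. They do not cover branching or split cuts that involve other auxiliary variables, such as the flows themselves.

Jeroslow [12] gave an exponential lower bound for branching on single variables. General disjunctions are much stronger, and they can simulate cutting planes [2]. Dadush and Tiwari [6] proved the first exponential bound for them. Dey et al. [7] treated packing, covering and the subtour relaxation of the traveling salesperson problem, and Gläser and Pfetsch [11] treated compact pure integer programs. Closest to our work, Dey and Shah [8] proved an exponential bound for the standard formulation of lot-sizing, a problem that dynamic programming solves efficiently.

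Each of these bounds concerns a particular linear system and leaves open the effect of a tighter one. Ours hold after all constraints but one have been replaced by their integer hull. We know of no earlier published bound of this kind for general disjunctions.

Our counting argument is the hiding set method of Kaibel and Weltge [13], as applied to branching in [8,10]. Transferring hardness through affine maps follows [4,7]. The new part is the construction, in which exponentially many disconnected selections are affordable and better than the optimum, while the average of any two is an average of true corridors. It borrows the alternating variable cycles of planar reductions [14] and Shannon's counting network [15].

Section 2 defines the model and states the results. Section 3 develops the tools, and Section 4 constructs the hard instances. Section 5 concludes. Appendix A gives a small example, and Appendix B proves the lemmas.

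## 2. Problem description: certifying the quality of a corridor

### 2.1. The ideal relaxation

An instance consists of a graph $G=(V,E)$ on $n$ parcels, a non-empty set $T\subseteq V$ of terminals (reserves), non-negative integer costs $c$ and utilities $u$ on $V$, and a budget $C$. A *corridor* is a set $H\supseteq T$ that induces a connected subgraph. It is *feasible* if $c(H)\le C$. The largest utility of a feasible corridor is $\mathrm{OPT}$, and a feasible corridor attaining it is *optimal*. In a lattice, the parcels are square cells, adjacent when they share a side.

Fix $\rho\in T$, and let $E'$ contain both orientations of every edge. An *encoding* of a corridor $H$ is a vector $\xi=(x,t)\in\{0,1\}^{V\cup E'}$ in which $x$ indicates $H$ and $t$ indicates a spanning tree of $G[H]$ directed away from $\rho$.

**Definition 1** (*Ideal relaxation*). For $s\ge0$, let $R_s$ be the intersection of

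1. the convex hull $K$ of the encodings of all corridors, whatever their cost,
2. the convex hull of the 0/1 vectors with $c\cdot x\le C$, and
3. all linear inequalities with at most $s$ non-zero coefficients that hold for every encoding of every optimal corridor.

Take any convex relaxation of connectivity that admits all encodings. Project out its other variables, and leave $t$ free if it does not use $t$. The result contains $K$, regardless of the size of the formulation. This applies in particular to the flow model of [5]. Item 2 supplies all knapsack cuts for the budget. Item 3 supplies, among much else, the static pruning of [5], which adds inequalities $x_v\le0$.

### 2.2. Branch-and-cut and certificates

Suppose that a solver starts from a convex set $R\supseteq R_s$ and wants to prove $\mathrm{OPT}<U$. Let $F=R\cap\{u\cdot x\ge U\}$. A *split* is a pair of half-spaces $a\cdot\xi\le b$ and $a\cdot\xi\ge b+1$, with $a$ and $b$ integral and of any size. The solver keeps a list of regions, initially the whole space, and has two kinds of *step*.

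- *Branch:* replace a region $Q$ by its intersections with the two sides of a split.
- *Cut:* intersect $Q$ with a half-space that contains all points of $F\cap Q$ lying on either side of some split.

It finishes when no region meets $F$. Proving optimality is the case $U=\mathrm{OPT}+1$. Since the solver may assume $u\cdot x\ge U$ from the outset, no starting solution can help it further.

**Definition 2** (*Certificate*). A certificate of size $N$ for the bound $U$ over $R_s$ is a family of $N$ convex sets that cover $\{0,1\}^{V\cup E'}$ and do not meet $R_s\cap\{u\cdot x\ge U\}$.

**Lemma 1.** *A run that finishes in $S$ steps yields a certificate of size at most $2S+1$.*

### 2.3. Worst-case lower bounds

**Theorem 1** (*Proving optimality*). *There are constants $m_0$ and $\delta>0$ with the following property. Let $m_1,m_2\ge m_0$ and $n=m_1m_2$, and take the $m_1\times m_2$ lattice with two opposite corners as terminals. There are costs in $\{1,2,3,4\}$, utilities in $\{1,2\}$ and a budget such that every certificate for the bound $\mathrm{OPT}+1$ over $R_{\delta n}$ has size at least $2^{\delta n}$. The same holds after any minimum cost corridor is added to the terminals.*

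The last sentence says that the bound also applies to the MIP for the extended-mincost solution. The exponent has the best possible order, because fixing $x$ in all possible ways gives a certificate of size $2^n$. For $m_1=m_0$, standard dynamic programming over columns solves these instances in polynomial time. Its state records the selected cells of a column, their partition into components, and the cost so far.

The gap in Theorem 1 is one unit of utility. With more reserves it can be made large.

**Theorem 2** (*Proving an approximate bound*). *There is a constant $\delta>0$ with the following property. Let $\alpha\ge2$ and $m$ be integers with $\ell=\lfloor\delta m/\alpha^2\rfloor\ge1$. There is an instance on the $m\times m$ lattice, with an unrestricted number of terminals, costs at most $m$ and utilities in $\{0,1\}$, such that $\mathrm{OPT}=\ell$ and every certificate for the bound $\alpha\cdot\mathrm{OPT}$ over $R_\ell$ has size at least $2^\ell$.*

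For example, for fixed $0<\varepsilon<1/4$, certifying a ratio below $n^{1/4-\varepsilon}$ can require $2^{\Omega(n^{2\varepsilon})}$ steps.

## 3. Encoding Boolean conditions as corridors

### 3.1. Hiding sets

We use the hiding set argument in the following form.

**Lemma 2.** *Let $Y$ be a set of 0/1 vectors such that*

1. *every member of $Y$ has $c\cdot x\le C$ and $u\cdot x\ge U$,*
2. *the midpoint of any two distinct members lies in $K$, and*
3. *on any set of at most $s$ coordinates, each member agrees with some encoding of an optimal corridor.*

*Then every certificate for the bound $U$ over $R_s$ has size at least $|Y|$.*

To construct such sets, we need lattices on which connectivity expresses a prescribed Boolean condition, while the encoding depends affinely on the Boolean variables.

### 3.2. Switching diagrams

**Definition 3** (*Switching diagram*). A diagram on variables $z_1,\dots,z_k$ is a loopless directed multigraph drawn in the plane without crossings, together with pairwise disjoint simple closed curves $\Gamma_1,\dots,\Gamma_k$ that avoid its nodes. Nodes are drawn as points or as connected unions of segments. The *root* $r$ has no outgoing arc. Every other node *reads* one variable and has two outgoing arcs, labeled 0 and 1. Every variable is read by some node, and

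- **(D1)** an arc whose tail reads $z_i$ crosses $\Gamma_i$ exactly once and meets the curves nowhere else;
- **(D2)** the labels of the arcs that cross $\Gamma_i$ alternate around $\Gamma_i$.

An assignment $z\in\{0,1\}^k$ *selects*, at each node other than $r$, the arc labeled with the value that the node reads. It is *accepted* if the selected arcs lead from every node to $r$.

A crossing of an arc with a curve is a *gate*, and it inherits the label of the arc. The stretch of a curve between two consecutive gates is a *tie*. Each gate has four distinct *neighbors*: the tail and head of its arc, and two ties. If $\nu$ is the number of nodes other than $r$, there are $2\nu$ gates and $2\nu$ ties.

### 3.3. From diagrams to parcels

A *layout* of a diagram in a lattice assigns one cell to each gate, and a non-empty connected set of cells, called a *patch*, to each node and each tie. We require that

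- all these sets are disjoint and no two patches are adjacent,
- each gate is adjacent to the patches of its four neighbors, and hence to nothing else, and
- the patch of $r$ contains the boundary of the lattice.

The remaining cells are *walls*.

**Lemma 3.** *For every $\Lambda$ there is an integer $M$ with the following property. Suppose that a diagram, including its curves, is drawn in a $p\times q$ rectangle whose boundary is part of $r$. Suppose that the drawing consists of segments of length at most $\Lambda$ that have integer endpoints and meet only at endpoints. Then it has a layout in every lattice with more than $Mp$ rows and more than $Mq$ columns.*

Given a layout, let $H(z)$ consist of all patches and the gates of the arcs selected by $z$. Define the *penalty* of a set $H$ of cells by

$$\operatorname{pen}(H)=\#\{\text{patch cells outside }H\}+\#\{\text{gates in }H\}+3\,\#\{\text{walls in }H\}.$$

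Thus $\operatorname{pen}(H(z))=\nu$ for every $z$.

**Lemma 4.** *Suppose that all terminals are patch cells and that $\rho$ lies in the patch of $r$.*

*(a) Every corridor has penalty at least $\nu$. The corridors of penalty $\nu$ are exactly the sets $H(z)$ with $z$ accepted.*

*(b) There is an affine map $\Phi:\mathbb R^k\to\mathbb R^{V\cup E'}$, each coordinate of which depends on at most one variable, that sends every $z\in\{0,1\}^k$ to a 0/1 vector whose $x$-part indicates $H(z)$. If $z$ is accepted, $\Phi(z)$ is an encoding of $H(z)$.*

Distinct assignments select distinct sets of gates, so $\Phi$ is injective on $\{0,1\}^k$.

## 4. Hard instances on the square lattice

### 4.1. Two reserves and small weights

**Lemma 5.** *There are constants $m_0$ and $\delta>0$ such that every $m_1\times m_2$ lattice with $m_1,m_2\ge m_0$ contains a layout of a diagram on variables $p_1,q_1,\dots,p_L,q_L$, where $L-1\ge\delta m_1m_2$, that accepts precisely when $p_i\ne q_i$ for exactly one $i$.*

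**Proof of Theorem 1.** Take this layout, and let $A$ be the number of patch cells. For each $i$, *mark* one gate labeled 1 on the curve of $p_i$ and one gate labeled 0 on the curve of $q_i$. Assign weights as follows.

| Cell | Cost | Utility |
|---|---|---|
| Patch cell | 1 | 2 |
| Unmarked gate | 2 | 1 |
| Marked gate | 3 | 2 |
| Wall | 4 | 1 |

Set $C=A+2\nu+L$ and $U=C+A-\nu$. For every set $H$ and every assignment $z=(p,q)$,

$$u(H)=c(H)+A-\operatorname{pen}(H),\tag{1}$$

$$c(H(z))-C\;=\;u(H(z))-U\;=\;\sum_i(p_i-q_i).\tag{2}$$

By (1) and Lemma 4(a), a feasible corridor has utility at most $U$. Equality would require it to have cost exactly $C$ and to equal $H(z)$ for an accepted $z$. This is impossible, since the sum in (2) is $\pm1$ for accepted $z$. An assignment whose only mismatch is $(p_i,q_i)=(0,1)$ gives a corridor of cost $C-1$ and utility $U-1$. Hence $\mathrm{OPT}=U-1$, and all these corridors are optimal.

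Let $Y=\{\Phi(p,p):p\in\{0,1\}^L\}$. We check the conditions of Lemma 2 with $s=L-1$.

1. By (2), every member has cost $C$ and utility $U$.
2. Suppose $p_i\ne p'_i$. Exchange the values of $q_i$ between the assignments $(p,p)$ and $(p',p')$. The two new assignments have the same sum as the old ones, and each has exactly one mismatch. Their images under $\Phi$ are encodings of corridors. As $\Phi$ is affine, the midpoint of $\Phi(p,p)$ and $\Phi(p',p')$ lies in $K$.
3. Given at most $L-1$ coordinates, there is an $i$ such that none of them depends on $p_i$ or $q_i$. Changing $(p_i,q_i)$ to $(0,1)$ preserves these coordinates and gives an encoding of an optimal corridor.

Every certificate therefore has size at least $2^L\ge2^{\delta n}$.

The argument applies to any terminal set inside the patch of $r$. A corridor between opposite corners has at least $m_1+m_2-1$ cells, and the boundary contains one of cost exactly $m_1+m_2-1$. So every minimum cost corridor uses only cells of cost 1. Being connected, it lies in the patch of $r$. This proves the last sentence of the theorem. □

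### 4.2. Many reserves and a large gap

Write $|z|$ for the number of ones in $z$.

**Lemma 6.** *There is a constant $M'\ge1$ such that, for all integers $1\le\ell<\lambda<k$ and $m\ge M'k$, the $m\times m$ lattice contains a layout of a diagram on $k$ variables that accepts precisely when $|z|\le\ell$ or $|z|>\lambda$.*

**Proof of Theorem 2.** Put $\delta=1/(6M')$, $\lambda=\alpha\ell$ and $k=6\alpha\lambda$. Then $m\ge M'k$, so Lemma 6 applies. Make every patch cell a terminal, and mark one gate labeled 1 on each curve.

Marked gates have utility 1, and all other cells have utility 0. Patch cells cost 0, unmarked gates cost $\lambda+1$, marked gates cost $\lambda+2$, and walls cost $3(\lambda+1)\le m$. The budget is $C=(\lambda+1)\nu+\lambda$. Every set $H\supseteq T$ satisfies

$$c(H)=(\lambda+1)\operatorname{pen}(H)+u(H),\tag{3}$$

and $u(H(z))=|z|$.

By (3) and Lemma 4(a), the feasible corridors are the sets $H(z)$ with $z$ accepted and $|z|\le\lambda$. These are the sets with $|z|\le\ell$, so $\mathrm{OPT}=\ell$.

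Divide the variables into $\lambda$ groups of size $6\alpha$, and consider the assignments with a single one in each group. The fraction of them that share more than $\ell$ ones with a given such assignment is at most

$$\binom{\lambda}{\ell+1}(6\alpha)^{-(\ell+1)}\le\left(\frac{e\lambda}{6\alpha(\ell+1)}\right)^{\ell+1}<2^{-\ell}.$$

Greedy selection thus gives a family $Z$ of at least $2^\ell$ of them, any two of which share at most $\ell$ ones. We check the conditions of Lemma 2 for $Y=\Phi(Z)$, $U=\lambda$ and $s=\ell$.

1. By (3), every member has cost $C$ and utility $\lambda$.
2. For distinct $z,z'\in Z$, we have $z+z'=(z\wedge z')+(z\vee z')$. Both assignments on the right are accepted, since $|z\wedge z'|\le\ell$ and $|z\vee z'|\ge2\lambda-\ell>\lambda$. So the midpoint of $\Phi(z)$ and $\Phi(z')$ lies in $K$.
3. Any $\ell$ coordinates depend on at most $\ell$ variables. Delete ones of $z$ outside these variables until exactly $\ell$ ones remain. This preserves the coordinates and gives an encoding of an optimal corridor.

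Every certificate for the bound $\lambda=\alpha\cdot\mathrm{OPT}$ therefore has size at least $2^\ell$. □

## 5. Conclusion

Tighter formulations of connectivity have helped greatly in practice. Within the branch-and-cut model studied here, however, none of them can avoid exponential search in the worst case, even on a narrow strip between two reserves. Escaping the bound requires an operation outside the model. Examples are dense inequalities that combine the budget with connectivity, and the cost-indexed states of a dynamic program.

We leave open whether a constant gap can persist on lattices with a fixed number of reserves, and whether the exponent in Theorem 2 can be raised from order $m$ to order $m^2$.

## Appendix A. Illustrative example

**Example 1.** The mechanism is easiest to see if we allow large weights and omit the tree variables. Join two reserves of zero cost and utility by $L$ disjoint paths. Path $i$ has a left and a right parcel, each of cost and utility $2^i$. Let $C=\sum_i2^i$.

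A selection has cost exactly $C$ only if it takes one parcel from every path, because the largest path that deviates outweighs all the others. Such a selection does not connect the reserves, so $\mathrm{OPT}<C$.

Consider the $2^{L-1}$ selections of this kind with an even number of left parcels. Any two differ on at least two paths $i$ and $j$. Give both parcels of path $i$ to the first selection and both parcels of path $j$ to the second. The results are corridors, one over budget and one under, and their average is unchanged. Thus no convex set in a certificate can contain two of these selections.

## Appendix B. Proof details

**Proof of Lemma 1.** Whenever a cut is applied to a region $Q$, set aside the intersections of the removed part of $Q$ with the two sides of the split. These two sets are convex and miss $F$, and they contain every 0/1 point that the cut removes. Branching loses no 0/1 point. The final regions and the sets put aside therefore form a certificate, and each step adds at most two sets. □

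**Proof of Lemma 2.** By conditions 1 and 3, all members of $Y$ lie in the second and third sets of Definition 1 and satisfy $u\cdot x\ge U$. So do their midpoints. By condition 2, the midpoint of two distinct members lies in $R_s\cap\{u\cdot x\ge U\}$. Each convex set of a certificate thus contains at most one member of $Y$. □

**Proof of Lemma 3.** Up to integer translation, there are only finitely many possibilities for the drawing within distance 2 of an integer point. In a small disc around each gate, reroute the four segments so that they leave the gate in the four axis directions. Use the same rerouting for identical local pictures.

Deleting the gates breaks the drawing into connected *pieces*, one for each tie and one for each node together with its adjoining portions of arcs. By finiteness, there are $\eta,\eta'>0$ depending only on $\Lambda$ such that

- within distance $\eta$ of a gate, the drawing is an axis-parallel cross, and
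- points of different pieces are at least $\eta'$ apart, unless both are within $\eta$ of the same gate.

Choose $M$ with $10/M<\min(\eta,\eta')$. Take closed cells of side $1/M$, centered at the points of $M^{-1}\mathbb Z^2$ in the rectangle. Each gate is the center of a cell, which we assign to it. The patch of a piece consists of all non-gate cells that meet it.

Each patch is connected, since a line through a corner meets all four cells at that corner. Near a gate, the four patches occupy the four arms of a cross of width one, so they are adjacent to the gate and not to each other. Elsewhere they are separated because of the choice of $M$. The boundary cells belong to the patch of $r$. For a larger lattice, add the extra rows and columns to that patch. □

**Proof of Lemma 4.** (a) Suppose that a corridor $H$ omits $o$ patch cells and contains $g$ gates and $w$ walls. At most $o$ ties have a patch disjoint from $H$. The patch of every other tie is adjacent to a gate or wall in $H$, because $H$ connects it to $\rho$. A gate is adjacent to two ties, and a wall to at most four. Hence $2\nu\le o+2g+4w$, which gives

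$$\operatorname{pen}(H)=o+g+3w\ge\nu+o/2+w.$$

If the penalty equals $\nu$, then $o=w=0$ and $g=\nu$, so every tie is adjacent to exactly one gate in $H$. Thus $H$ contains every second gate on each curve. By (D2), $H=H(z)$ for some $z$.

In $H(z)$, each tie is attached to exactly one gate. So $H(z)$ is connected exactly when the selected arcs, viewed as undirected edges, connect all nodes. They do so if $z$ is accepted. Otherwise, the nodes from which they lead to $r$ form a proper subset that no selected arc enters or leaves.

(b) We define $t$ as a union of sets of directed lattice edges.

- The root contributes a fixed spanning tree of its patch, directed away from $\rho$.
- Every other node $v$ contributes the two edges that run from the patch of the head of its selected arc, through the gate, into the patch of $v$. It also contributes a spanning tree of its patch, directed away from the cell entered.
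- Every tie contributes the edge from its selected gate into its patch, and a spanning tree of its patch directed away from the cell entered.

Fix these spanning trees in advance, one for each possible entry. Each contribution then depends on at most one variable, and each lattice edge has at most one possible contributor. Each coordinate of $x$ also depends on at most one variable. A function of one Boolean variable is affine, which defines $\Phi$.

Every cell of $H(z)$ other than $\rho$ has exactly one incoming edge, and $\rho$ has none. If $z$ is accepted, following these edges backward always leads to $\rho$. They then form a spanning tree directed away from $\rho$. □

**Proof of Lemma 5.** *The directed graph.* There are $2L$ stages. Stage $2i-1$ is *active* if $(p_i,q_i)=(1,0)$, and stage $2i$ is active if $(p_i,q_i)=(0,1)$. The number of active stages equals the number of mismatches.

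Stage $j\in\{2i-1,2i\}$ has nodes $f_j,g_j$ that read $p_i$ and nodes $f'_j,g'_j$ that read $q_i$. Put $g_0=r$ and $f_{2L+1}=f_1$. The arcs are as follows.

| Node | Head if the value read is the one needed to activate stage $j$ | Head otherwise |
|---|---|---|
| $f_j$ | $f'_j$ | $f_{j+1}$ |
| $f'_j$ | $g_{j-1}$ | $f_{j+1}$ |
| $g_j$ | $g'_j$ | $g_{j-1}$ |
| $g'_j$ | $f_{j+1}$ | $g_{j-1}$ |

An inactive stage sends $f_j$ to $f_{j+1}$ and $g_j$ to $g_{j-1}$. An active stage exchanges these two destinations. Every primed node points to an unprimed one, so we suppress primed nodes in the following three cases.

- If no stage is active, the nodes $f_j$ form a cycle.
- If $j<j'$ are active with no active stage between them, then $f_{j+1},\dots,f_{j'},g_{j'-1},\dots,g_j$ is a cycle.
- If $j$ is the only active stage, the walk $g_{2L},\dots,g_j,f_{j+1},\dots,f_{2L},f_1,\dots,f_j,g_{j-1},\dots,g_0$ passes through all unprimed nodes and ends at $r$.

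The graph thus accepts the required assignments.

*The drawing.* Place $f_j$ at $(j,1)$ and $g_j$ at $(j,0)$, treating $f_{2L+1}$ as a separate point for the moment. The triangles $f_jf_{j+1}g_{j-1}$ and $g_jg_{j-1}f_{j+1}$, over all $j$, have disjoint interiors. Place $f'_j$ inside the first, close to $f_j$, and $g'_j$ inside the second, close to $g_j$. Draw the arcs straight. Then prolong the three arcs that end at $f_{2L+1}$, side by side above the strip, to $f_1$. There are no crossings, and at every node other than $r$ the two outgoing arcs are consecutive in the cyclic order.

*The curves.* The eight nodes that read $p_i$ or $q_i$ lie in the box $(2i-\frac32,2i+\frac12)\times(-1,2)$. Surround each by a small disc. In that disc, draw a directed path with both ends on the boundary that crosses the outgoing 0-arc, then the outgoing 1-arc, and nothing else.

Within the box, enclose the four small discs of $p_i$ in one topological disc and those of $q_i$ in a disjoint one. In each, join the four directed paths into a simple closed curve without re-entering the small discs. This is possible because a chain of discs and connecting paths does not separate the enclosing disc before the last connection is made. Choose the curves polygonal and in general position, and use the same curves in all boxes after the first.

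The connecting paths may cross arcs. Just before each such extra crossing, subdivide the arc by a new node that reads the variable of the crossing curve. Then replace the arc leaving each new node by two nearby parallel arcs, labeled so that the curve crosses the 0-arc first. Both have the same head, so acceptance is unchanged. Now (D1) holds. Along each curve the crossings come in consecutive pairs labeled 0, 1, so (D2) holds as well.

*The area.* The drawing is a chain of $L$ blocks, joined by bundles of boundedly many lines. Each block is one of a bounded number of polygonal pictures, whose vertices we may take rational. Cut the chain into rows, rotate every second row by a half turn, and join successive rows by U-turns of the bundle. Connect $r$, at the start of the first row, to the boundary of an enclosing rectangle.

After scaling by a constant, Lemma 3 applies with a constant $\Lambda$. Every lattice whose sides exceed a constant therefore holds $\Omega(m_1)$ rows of $\Omega(m_2)$ blocks, with at least two blocks in all. □

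**Proof of Lemma 6.** The diagram counts the ones twice, first in the order $z_1,\dots,z_k$ and then in reverse. For $0\le j\le h\le k$, define the points

$$A_{h,j}=(h,j),\qquad B_{h,j}=(k+1+h,-j),\qquad D_h=(k+1+h,k).$$

For $h<k$ and $b\in\{0,1\}$:

- $A_{h,j}$ reads $z_{h+1}$, and its $b$-arc runs straight to $A_{h+1,j+b}$;
- $B_{h,j}$ reads $z_{k-h}$, and its $b$-arc runs straight to $B_{h+1,j+b}$;
- $D_h$ reads $z_{k-h}$, and both its arcs run to $D_{h+1}$. The 0-arc bends up by $1/4$ at its midpoint, and the 1-arc bends down by $1/4$.

We merge the points with $h=k$ into other nodes by adding segments.

- The vertical segment through the points $A_{k,j}$ with $j\le\lambda$ is joined horizontally to $B_{0,0}$.
- The vertical segment through the points $A_{k,j}$ with $j>\lambda$ is joined horizontally to $D_0$.
- The root consists of the boundary of $[-1,2k+2]\times[-2k-2,2k+2]$ and the vertical segment from $B_{k,\ell}$ up to that boundary. It contains $D_k$ and all $B_{k,j}$ with $j\le\ell$.
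- The path from $B_{k,\ell+1}$ down to $(2k+1,-2k-1)$, left to $(0,-2k-1)$ and up to $A_{0,0}$ is part of the node $A_{0,0}$.

From any node, the selected arcs lead to $r$ or to $A_{0,0}$. From $A_{0,0}$, they lead to $r$ through the nodes $D_h$ if $|z|>\lambda$, and through the nodes $B_{h,j}$ if $|z|\le\ell$. Otherwise they return to $A_{0,0}$. So the accepted assignments are as claimed.

Let $\Gamma_i$ be the boundary of the rectangle

$$\left[i-\tfrac12,\;2k+\tfrac32-i\right]\times\left[-\left(2k+\tfrac12-i\right),\;2k+\tfrac12-i\right].$$

These curves are nested and disjoint, and they avoid the nodes. The vertical sides of $\Gamma_i$ cross exactly the arcs whose tails read $z_i$, once each, and its horizontal sides cross nothing. Going up the left side and down the right side, the labels read $0,1,0,1,\dots$. Thus (D1) and (D2) hold.

After scaling by 4 and subdividing segments, Lemma 3 applies with a constant $\Lambda$ to a rectangle with sides $O(k)$. □
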